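# The sample complexity of scenario-based tubes for model predictive safety certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive safety certification protects a learning-based controller with a robust invariant ellipsoid, the tube, which can be designed from disturbance samples by scenario optimization. The standard sample size for this design is quadratic in the state dimension $n$. This paper asks how much of that data a safety margin can replace. For a linear system with a fixed stabilizing gain and $N$ i.i.d. bounded disturbance samples, we show that the scenario tube, dilated by $1+\delta$, fails its invariance certificate for a fresh disturbance with probability at most $n(1+1/\delta)/(N+1)$. Among tubes certified by one S-procedure multiplier, reaching risk $\epsilon$ with confidence $1-\beta$ and volume within $(1+\delta)^n$ of the optimum takes
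$$\Theta\Big(\frac{\min\{n^2,\,n/\delta\}+\ln(1/\beta)}{\epsilon}\Big)$$
samples, for every stable error system and all $\epsilon,\delta,\beta\le 1/4$. The upper bound uses an added validation step, and the lower bound holds for every method. Risk bounds linear in $n$ persist, with higher powers of $1/\delta$ and a logarithmic factor, if the gain is chosen from the data or invariance is imposed exactly.

## I. Introduction

A safety filter allows an arbitrary learning-based controller to act on a constrained system. In the model predictive safety certification (MPSC) scheme of Wabersich and Zeilinger [1], the filter plans a nominal backup trajectory and keeps the true state in a tube around it. The tube can be obtained from measurements, as the smallest ellipsoid that satisfies an invariance condition for every sampled disturbance.

The online problem scales well, but the data requirement does not. The guarantee stated in [1, Prop. IV.1] counts all $n(n+1)/2+1$ design variables. A practitioner who is short of data would make the tube slightly larger than the samples demand. We determine what such a margin is worth.

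*Contributions:* Throughout, the samples are i.i.d. with compact support. Section III shows that, for a fixed stabilizing gain, the design program of [1] has a unique solution, although it is bilinear. After a dilation by $1+\delta$, its expected risk is at most $(r+r/\delta)/(N+1)$, where $r\le n$ is the dimension spanned by the disturbances. No condition number or decay rate enters. Section IV determines the optimal sample size for single-multiplier tubes up to absolute constants, for each stable system and $\epsilon,\delta,\beta\le1/4$. It also shows that the single multiplier costs at most a dilation by $2/\sqrt3$, and it treats data-dependent gains and exact invariance. Section V draws the consequence for MPSC.

*Related work:* Convex scenario theory bounds the risk by the number of decision variables [2] or by structural refinements of it [3]. For ellipsoids these counts are quadratic, as is the VC bound used for confidence ellipsoids in [4]. The design in [1] is not jointly convex as written, and we do not rely on [1, Prop. IV.1]. The margin bounds of [5] replace the dimension by norm bounds on the constraints, which are not available here. Calibrating only the scale of a tube, as in [6], needs a dimension-free number of samples but does not by itself compare the tube with the best shape.

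If the closed-loop matrix is zero, the design is the minimum-volume enclosing ellipsoid problem. Its core sets have size nearly linear in $n$ [7], which yields nearly linear sample sizes for that case by compression. We are not aware of such a result for invariant ellipsoids, or of a matching lower bound.

Several tools are borrowed. Convexity of log-determinants along matrix geodesics is classical [8]. Passing from a count of deletion sets to moments of the risk is the route taken for support vector machines in [9]. The forward and backward martingales in Section IV-A come from [10]. The lower bound perturbs the identity as in ellipsoid fitting [11], and Section IV-C uses an exchange argument from optimal design [12] and a potential from spectral sparsification [13]. The main new step is Lemma III.2, which bounds the effect of deleting samples by their leverage scores, independently of the dynamics.

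*Notation:* For $Q\succeq0$, $\mathcal E(Q)=\{x: xx^\top\preceq Q\}$ is the centered, possibly flat, ellipsoid with shape $Q$. We write $|\cdot|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, and $r/0=\infty$.

## II. Problem description

The deviation between the true and the nominal state in [1] obeys
$$e(k+1)=Ae(k)+w(k),$$
where the closed-loop matrix $A\in\mathbb R^{n\times n}$ is Schur stable. The samples $w_1,w_2,\dots$ are i.i.d. from an unknown distribution $\mu$ with compact support $\mathcal W$, and $r=\dim\operatorname{span}\mathcal W\ge1$.

**Definition II.1.** A *design* is a pair $(Q,\tau)$ with $Q\succeq0$ and $\tau\in[0,1)$. The value $\tau=0$ is allowed only if $AQ=0$, and $AQA^\top/\tau$ is then read as zero. The design *certifies* the disturbances in
$$\mathcal C(Q,\tau)=\{w:\ ww^\top\preceq(1-\tau)(Q-AQA^\top/\tau)\}.\tag{1}$$
Its *risk* is $\mu(\mathbb R^n\setminus\mathcal C(Q,\tau))$.

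For $Q=P^{-1}$ and $\tau>0$, Schur complements show that (1) is the constraint of [1, Sec. IV-A],
$$\begin{pmatrix}A^\top PA-\tau P&A^\top Pw\\ w^\top PA&w^\top Pw+\tau-1\end{pmatrix}\preceq0 .$$
Since $(a+b)(a+b)^\top\preceq aa^\top/\tau+bb^\top/(1-\tau)$, the tube $\mathcal E(Q)$ is robust positively invariant for all certified disturbances. The set $\mathcal C(Q,\tau)$ is a centered ellipsoid or empty. The *dilated design* $((1+\delta)^2Q,\tau)$ scales both the tube and the certified set by $1+\delta$.

For a finite index set $J$, let $\mathcal L=\operatorname{span}\{w_i:i\in J\}$ and $\mathcal R=\mathcal L+A\mathcal L+\cdots$. The *scenario design* solves
$$\min\ \det\nolimits_{\mathcal R}Q\quad\text{s.t.}\quad \operatorname{range}Q=\mathcal R,\quad w_i\in\mathcal C(Q,\tau)\ \ \forall i\in J,\tag{2}$$
where the determinant is taken on $\mathcal R$. For $\mathcal R=\mathbb R^n$ this is the program of [1]. Its certified set is denoted by $\mathcal C_J$. If $\mathcal L=\{0\}$, we take $Q=0$ and $\tau=0$.

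**Definition II.2.** Let $D^\star(\mu)=\inf\{\det Q:\mathcal W\subseteq\mathcal C(Q,\tau)\}$. A possibly randomized method is *accurate* if, for every compactly supported $\mu$, it returns with probability at least $1-\beta$ a design with risk at most $\epsilon$ and $\det Q\le(1+\delta)^{2n}D^\star(\mu)$. The least sample size of an accurate method is $N_A(\epsilon,\delta,\beta)$.

## III. Risk of the dilated scenario tube

### A. Hidden convexity of the design program

Fix $J$ with $\mathcal L\ne\{0\}$. Below, $M\succeq0$ has range $\mathcal L$, and its inverse is taken on $\mathcal L$. Define
$$Q(M,\tau)=\sum_{k\ge0}\frac{A^kM(A^k)^\top}{\tau^k(1-\tau)},\qquad f(M,\tau)=\ln\det\nolimits_{\mathcal R}Q(M,\tau).$$
The vectors $v$ with $\sum_k\tau^{-k}|A^kv|^2<\infty$ form an $A$-invariant subspace. Hence the series converges exactly for $\tau>\rho^2$, where $\rho$ is the spectral radius of $A$ on $\mathcal R$. It solves a Lyapunov equation, so $f$ is smooth. If $A\mathcal L=\{0\}$, then $\tau=0$ is optimal. In that case we fix $\tau=0$, put $Q(M,0)=M$, and omit all steps that vary $\tau$.

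**Lemma III.1.** *Problem (2) has a unique solution $(Q(M,\tau),\tau)$, where $(M,\tau)$ minimizes $f$ subject to $w_i^\top M^{-1}w_i\le1$ for $i\in J$, and $\mathcal C_J=\mathcal E(M)$.*

*Choose coordinates in which $M=I$ on $\mathcal L$. There are $\lambda_i\ge0$, at most $r(r+1)/2$ of them nonzero, such that $\lambda_i>0$ implies $|w_i|=1$, and*
$$G=\sum_{i\in J}\lambda_iw_iw_i^\top\succ0\quad\text{on }\mathcal L .$$
*Moreover, every pair $(M',\tau')$ with $M'=e^{-X}$, $X$ symmetric on $\mathcal L$, and $f(M',\tau')\le f(M,\tau)$ satisfies*
$$\operatorname{tr}\big(G(e^X-I-X)\big)\le\sum_{i\in J}\lambda_i(q_i-1),\qquad q_i=w_i^\top e^Xw_i .\tag{3}$$

*Proof.* *Reduction.* Let $(Q,\tau)$ certify all $w_i$, and define $M$ by $\mathcal E(M)=\mathcal C(Q,\tau)\cap\mathcal L$. Then $Q\succeq AQA^\top/\tau+M/(1-\tau)$, and iterating gives
$$Q\succeq Q(M,\tau).\tag{4}$$
The design $(Q(M,\tau),\tau)$ certifies exactly $\mathcal E(M)$. Since the determinant is strictly monotone, (2) reduces to the stated problem.

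*Existence.* Every feasible $M$ dominates $M_0=|J|^{-1}\sum_iw_iw_i^\top$. Thus $Q(M,\tau)\succeq\sum_kA^kM_0(A^k)^\top$, which is positive definite on $\mathcal R$. On a feasible sublevel set of $f$, the matrix $Q(M,\tau)$ is therefore bounded, and so is $M\preceq Q(M,\tau)$. Also, $\operatorname{tr}Q(M_0,\tau)\to\infty$ at both ends of $(\rho^2,1)$. These sublevel sets are compact, so a minimizer exists.

*Multipliers.* Let $(M,\tau)$ be a minimizer with $M=I$ on $\mathcal L$, and put $Q=Q(M,\tau)$. The gradient $G=\nabla_Mf$ satisfies
$$v^\top Gv=\sum_{k\ge0}\frac{(A^kv)^\top Q^{-1}A^kv}{\tau^k(1-\tau)}>0\qquad\text{for }0\ne v\in\mathcal L .$$
The constraints are linear in $M^{-1}$, so the KKT conditions hold. They give $\partial_\tau f=0$ and $G=\sum_i\lambda_iw_iw_i^\top$ with complementary slackness. By Carathéodory's theorem, $r(r+1)/2$ nonzero terms suffice.

*Convexity.* Put $M_t=e^{-tX}$ and $\tau_t=(1-t)\tau+t\tau'$. Expand $M_t$ in the eigenvectors of $X$ and apply the Cauchy–Binet formula. This gives
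$$\det\nolimits_{\mathcal R}Q(M_t,\tau_t)=(1-\tau_t)^{-\dim\mathcal R}\sum_j c_j\,e^{-t\xi_j}\,\tau_t^{-k_j}$$
with constants $c_j\ge0$, $\xi_j\in\mathbb R$ and $k_j\ge0$. Each term is log-convex in $t$, and hence so is the sum. Therefore $t\mapsto f(M_t,\tau_t)$ is convex, and strictly so if $\tau'\ne\tau$.

Its derivative at $t=0$ is $-\operatorname{tr}(GX)$. Thus $f(M',\tau')\le f(M,\tau)$ forces $\operatorname{tr}(GX)\ge0$. Since $\operatorname{tr}(G(e^X-I))=\sum_i\lambda_i(q_i-1)$, inequality (3) follows.

*Uniqueness.* If $(M',\tau')$ is also optimal, all $q_i\le1$. The matrix $e^X-I-X$ is positive semidefinite and vanishes only for $X=0$. So (3) gives $M'=M$, and strict convexity gives $\tau'=\tau$. ∎

### B. A risk bound that is linear in the dimension

For $\delta\ge0$, define
$$d=\min\Big\{\frac{r(r+1)}2,\ r+\frac r\delta\Big\}.$$
Call a nonempty set $S\subseteq J$ *exposed* if $w_i\notin(1+\delta)\mathcal C_{J\setminus S}$ for every $i\in S$.

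**Lemma III.2.** *There are weights $y_i\ge0$ with $\sum_{i\in J}y_i\le d$ such that $\sum_{i\in S}y_i\ge1$ for every exposed set $S$.*

*Proof.* If all samples vanish, no set is exposed. Otherwise use Lemma III.1 and define the leverage scores
$$\ell_i=\lambda_iw_i^\top G^{-1}w_i,\qquad\sum_{i\in J}\ell_i=\dim\mathcal L\le r .$$
Let $S$ be exposed, and put $\ell(S)=\sum_{i\in S}\ell_i$ and $G_S=\sum_{i\in S}\lambda_iw_iw_i^\top$. The largest eigenvalue of $G^{-1/2}G_SG^{-1/2}$ is at most its trace, so
$$G_S\preceq\ell(S)\,G .\tag{5}$$
We claim that $\ell(S)>0$ and $\ell(S)\ge\delta/(1+\delta)$.

If the samples in $J\setminus S$ do not span $\mathcal L$, then $G-G_S$ is singular, and (5) gives $\ell(S)\ge1$.

Otherwise their scenario design minimizes the same function $f$ under fewer constraints. Hence (3) applies with $\mathcal C_{J\setminus S}=\mathcal E(e^{-X})$. Here $q_i\le1$ outside $S$ and $q_i>(1+\delta)^2$ on $S$. In particular $X\ne0$. With $\Psi=e^X-I-X\succeq0$ and $a=\sum_{i\in S}\lambda_i(q_i-1)$, we obtain
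$$0<\operatorname{tr}(G\Psi)\le a .$$
Thus some $\lambda_i$ with $i\in S$ is positive, and $\ell(S)>0$. For each such $i$ we have $|w_i|=1$, so Jensen's inequality gives $w_i^\top Xw_i\le\ln q_i$. Using $\ln q\le(q-1)/\sqrt q$ for $q\ge1$,
$$w_i^\top\Psi w_i\ge q_i-1-\ln q_i\ge\frac{\delta}{1+\delta}(q_i-1).$$
Summing with weights $\lambda_i$ and applying (5),
$$\frac{\delta}{1+\delta}\,a\le\operatorname{tr}(G_S\Psi)\le\ell(S)\operatorname{tr}(G\Psi)\le\ell(S)\,a .$$
This proves the claim. Now take either $y_i=\mathbf 1\{\lambda_i>0\}$ or, for $\delta>0$, $y_i=(1+1/\delta)\ell_i$, whichever has the smaller sum. ∎

**Theorem III.3.** *Let $A$ be stable and fixed before sampling, and let $\delta\ge0$. The risk $V_N$ of the dilated scenario design from $N$ samples satisfies*
$$\mathbb E V_N\le\frac d{N+1},\qquad \mathbb P\Big(V_N>\frac{xd}{N+1}\Big)\le xe^{1-x}\quad\text{for all }x\ge1 .$$
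*Moreover, this design has $\det Q\le(1+\delta)^{2n}D^\star(\mu)$ almost surely.*

*Proof.* We first show by induction on $k$ that any index set $J$ has at most $d^k$ exposed subsets of size $k$. For $k=1$ this is immediate from Lemma III.2. If $k\ge2$, $S$ is exposed in $J$ and $i\in S$, then $S\setminus\{i\}$ is exposed in $J\setminus\{i\}$. So each index lies in at most $d^{k-1}$ exposed sets of size $k$. Their number is therefore at most
$$\sum_S\sum_{i\in S}y_i\le d\cdot d^{k-1}.$$

The moment $\mathbb EV_N^k$ is the probability that the last $k$ of $N+k$ samples form an exposed set. By symmetry,
$$\mathbb EV_N^k\le d^k\Big/\binom{N+k}k\le k!\Big(\frac d{N+1}\Big)^k .$$
The case $k=1$ is the first bound. Summing over $k$ gives $\mathbb E\exp(\theta(N+1)V_N/d)\le1/(1-\theta)$ for $0\le\theta<1$. Markov's inequality with $\theta=1-1/x$ gives the second bound.

If $\mathcal R=\mathbb R^n$, then by (4) every design that certifies $\mathcal W$ is feasible for (2). Otherwise $\det Q=0$. This proves the last statement. ∎

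## IV. Design of the tube from as few data as possible

### A. Optimal dependence on the confidence

The sample size given by Theorem III.3 multiplies $d$ by $\ln(1/\beta)$. A validation step makes the two terms additive.

**Algorithm 1.** Compute $d$ from any upper bound on $r$. Let $m=\lceil(12d+32\ln(3/\beta))/\epsilon\rceil$ and take $3m$ samples.

1. Draw $\lceil\log_2(3/\beta)\rceil$ indices $t$ independently and uniformly from $\{m,\dots,2m-1\}$.
2. For each of them, compute the dilated scenario design of $w_1,\dots,w_t$.
3. Return a candidate that certifies the largest number of $w_{2m+1},\dots,w_{3m}$.

**Proposition IV.1.** *For $\delta\ge0$ and $\epsilon,\beta\in(0,1)$, the output has risk at most $\epsilon$ with probability at least $1-\beta$, and it has $\det Q\le(1+\delta)^{2n}D^\star(\mu)$.*

*Proof.* The determinant bound is part of Theorem III.3. Let $Y_t=\mathbf 1\{w_t\notin(1+\delta)\mathcal C_{[t-1]}\}$, and put
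$$Y=\sum_{t=m+1}^{2m}Y_t,\qquad U=\sum_{t=m}^{2m-1}V_t .$$
Condition on the unordered first $t$ samples and on all later ones. This determines $Y_{t+1},\dots,Y_{2m}$, while $w_t$ is uniform among the first $t$ samples. At most $d$ singletons are exposed, so $Y_t=1$ has conditional probability at most $d/t$. Hence
$$\mathbb E2^Y\le\prod_{t=m+1}^{2m}(1+d/t)\le2^d .$$
In the forward direction, $\mathbb E[2^{-Y_t}\mid w_1,\dots,w_{t-1}]=1-V_{t-1}/2\le e^{-V_{t-1}/2}$. Hence $\mathbb E[e^{U/2}2^{-Y}]\le1$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{U/4}\le2^{d/2}$, and therefore
$$\mathbb P(U>m\epsilon/8)\le2^{d/2}e^{-m\epsilon/32}\le\beta/3 .$$

If $U\le m\epsilon/8$, at least half of the indices have $V_t\le\epsilon/4$. Step 1 misses all of them with probability at most $\beta/3$.

By Chernoff's bounds, a candidate with risk at most $\epsilon/4$ fails fewer than $m\epsilon/2$ validation tests, and one with risk above $\epsilon$ fails more, each except with probability $e^{-m\epsilon/12}\le(\beta/3)^2$. There are at most $3/\beta$ candidates, so a union bound completes the proof. ∎

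### B. A matching lower bound for every system

**Theorem IV.2.** *There are absolute constants $c,C>0$ such that, for every $n\ge1$, every stable $A\in\mathbb R^{n\times n}$, all $\epsilon,\beta\in(0,1/4]$ and all $\delta\in[0,1/4]$,*
$$\frac c\epsilon\Big(\frac{n^2}{1+n\delta}+\ln\frac1\beta\Big)\le N_A(\epsilon,\delta,\beta)\le\frac C\epsilon\Big(\frac{n^2}{1+n\delta}+\ln\frac1\beta\Big).$$

*Proof.* With $r=n$ we have $d\le4n^2/(1+n\delta)$, so Proposition IV.1 gives the upper bound. For the lower bound, fix an accurate method that uses $N$ samples.

*Step 1: Removing the dynamics.* Take $\mathcal L=\mathbb R^n$ and let
$$\kappa=\inf_{M\succ0,\,\tau}\big(f(M,\tau)-\ln\det M\big)\ge0 .$$
Choose $(M_0,\tau_0)$ within $1$ of this infimum. The function $f(\cdot,\tau_0)$ is concave. Its gradient $G\succ0$ at $M_0$ satisfies $\operatorname{tr}(GM_0)=n$ by homogeneity.

Change state coordinates so that $G=I$. This affects neither $\kappa$ nor $N_A$. Then $\operatorname{tr}M_0=n$, so $\det M_0\le1$ and $f(M_0,\tau_0)\le\kappa+1$. By concavity,
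$$\kappa+\ln\det M\le\inf_\tau f(M,\tau)\le\kappa+1+\operatorname{tr}M-n\qquad\text{for all }M\succ0.\tag{6}$$

In these coordinates let $\nu$ be uniform on the ball of radius $1/4$. We also use that $\mathcal E(M)$ covers at most a fraction $\sqrt{\det M}$ of the unit sphere, because it contains the segment from the origin to each covered point.

*Step 2: The confidence term.* On samples from $\nu$, the output has $\det Q\le(1+\delta)^{2n}D^\star(\nu)$ with probability at least $1-\beta$. Its certified set lies in $\mathcal E(Q)$, so it then covers less than half of a fixed, sufficiently large sphere.

Mix $\nu$ with the uniform distribution on that sphere, giving the latter weight $2\epsilon$. With probability $(1-2\epsilon)^N$, all samples come from $\nu$. Accuracy thus requires $\beta\ge(1-\beta)(1-2\epsilon)^N$, which gives
$$N\ge\frac{\ln(1/\beta)}{8\epsilon}.$$
This proves the theorem for $n<64$. From now on $n\ge64$.

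*Step 3: Random points fit into an ellipsoid of small trace.* We claim that there is a multiple $m$ of $8$, with $m\ge c'n^2/(1+n\delta)$ for an absolute $c'>0$, that has the following property. If $u_1,\dots,u_m$ are independent and uniform on the unit sphere, then with probability at least $1/2$ there are $T\subset[m]$ with $|T|=m/2$ and a matrix $M\succeq I/16$ such that
$$u_j\in\mathcal E(M)\quad\forall j\in T,\qquad\operatorname{tr}M\le n-15-2n\delta .\tag{7}$$

Let $m_1$ be the largest multiple of $8$ not exceeding $2^{-14}n^2/(1+n\delta)$. If $m_1<n$, take $m=8\lfloor n/64\rfloor$ and $M=I/8+\sum_ju_ju_j^\top$. Then $\operatorname{tr}M\le n/4$, which implies (7).

Otherwise take $m=m_1$ and $Z=\sum_j(u_ju_j^\top-I/n)$. The summands are independent and centered, with $\mathbb E(u_ju_j^\top-I/n)^2=(1-1/n)I/n$. Hence
$$\operatorname{tr}Z=0,\qquad\mathbb E\operatorname{tr}Z^2\le m,\qquad\mathbb E|Zu_j|^2\le1+m/n\le2m/n .$$
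Also, $u_j^\top Zu_j$ has mean $1-1/n$ and variance at most $2m/n^2$.

Call $j$ good if $u_j^\top Zu_j\ge1/2$ and $|Zu_j|^2\le32m/n$. By the Chebyshev and Markov inequalities, each of these conditions fails with probability at most $1/16$. Two more applications of Markov's inequality show that, with probability at least $1/2$, at least half of the indices are good and $\operatorname{tr}Z^2\le4m$. On this event put
$$a=\frac n{128m},\qquad M=(1-a/4)(I+aZ+a^2Z^2)\succeq I/16 .$$
Since $(1+x+x^2)(1-x+x^2)\ge1$ for real $x$, every good $j$ satisfies
$$u_j^\top M^{-1}u_j\le\frac{1-a/2+32a^2m/n}{1-a/4}=1 .$$
Finally,
$$\operatorname{tr}M\le(1-a/4)(n+4a^2m)\le n-an/8\le n-16(1+n\delta).$$
This proves the claim.

*Step 4: Unseen points cannot be guessed.* Suppose $N\le m/(128\epsilon)$. For every $T\subset[m]$ of size $m/2$, run the method on
$$\mu_T=(1-4\epsilon)\nu+\frac{8\epsilon}m\sum_{j\in T}\operatorname{Dirac}(u_j),$$
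choosing the mixture components independently of the points $u_j$. Let $\mathcal A_T$ be the event that the certified set of the output covers at most a fraction $2^{-10}$ of the unit sphere and contains at least $m/4$ points $u_j$, $j\in T$, that were never drawn.

Given the draws and the output, the undrawn points are still independent and uniform. Hence $\mathbb P(\mathcal A_T)\le2^{m/2}2^{-10m/4}=2^{-2m}$, and
$$\mathbb P\Big(\bigcup_T\mathcal A_T\Big)\le2^{-m}\le2^{-8}.\tag{8}$$

Now condition on points for which (7) holds, and take the corresponding $T$ and $M$. The support of $\mu_T$ lies in $\mathcal E(M)$, so (6) and (7) give $\ln D^\star(\mu_T)\le\kappa-14-2n\delta$.

The method succeeds with probability at least $3/4$. Its certified set $\mathcal E(\hat M)$ then misses at most $m/8$ atoms. It also has $\ln\det\hat M\le-14$ by (4) and (6), so it covers at most a fraction $e^{-7}<2^{-10}$ of the sphere.

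The expected number of atom draws is $4\epsilon N\le m/32$. So, with probability at least $3/4$, at most $m/8$ atoms are drawn. If both events occur, then $\mathcal A_T$ occurs. The union in (8) therefore has probability at least $\frac12\cdot\frac12$, a contradiction.

Thus $N>m/(128\epsilon)$, which together with Step 2 proves the theorem. ∎

### C. Exact invariance and data-dependent gains

So far, one multiplier had to serve all disturbances. The next result bounds the cost of this restriction.

**Proposition IV.3.** *Let $Q\succ0$ and let $\Omega=\mathcal E(Q)$ be robust positively invariant for $\mathcal W\ne\{0\}$. Let $\mathcal T=\{w:A\Omega+w\subseteq\Omega\}$.*

*(i) There is a $\tau_0$ with $\mathcal T\subseteq\frac2{\sqrt3}\,\mathcal C(Q,\tau_0)$. No smaller constant works for all $A$ and $Q$.*

*(ii) For $\eta\in(0,1]$, there is a union $\mathcal U$ of at most $1+1/(2\eta)$ centered ellipsoids with $\mathcal T\subseteq\mathcal U\subseteq(1+\eta)\mathcal T$.*

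*Proof.* Choose coordinates with $Q=I$ and let $\sigma=\|A\|$. For $w\in\mathcal T$ and $|x|\le1$ we have $|Ax\pm w|\le1$, so $\sigma^2+|w|^2\le1$ and $\sigma<1$. The case $\sigma=0$ is trivial. By the S-lemma [14],
$$\mathcal T=\bigcup_{\sigma^2\le\tau<1}\mathcal C(I,\tau).$$
The shape matrices of these ellipsoids have a common eigenbasis. Their eigenvalues are $h(\tau,s)=(1-\tau)(1-s^2/\tau)$, where $s\le\sigma$ runs through the singular values of $A$.

(i) Take $\tau_0=(1+3\sigma^2)/4$. We need $h(\tau,s)\le\frac43h(\tau_0,s)$. Both sides are affine in $s^2$, so it suffices to check the endpoints:
$$h(\tau,0)\le1-\sigma^2=\tfrac43h(\tau_0,0),\qquad h(\tau,\sigma)\le(1-\sigma)^2\le\frac{(1-\sigma^2)^2}{1+3\sigma^2}=\tfrac43h(\tau_0,\sigma).$$

For sharpness take $A=\operatorname{diag}(\sigma,0)$. The points $(1-\sigma,0)^\top$ and $(0,\sqrt{1-\sigma^2})^\top$ lie in $\mathcal T$. If $(\gamma I,\tau)$ certifies both and $1-\tau=x(1-\sigma)$, then $0<x<2$ and
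$$\gamma\ge\max\Big\{\frac{1+\sigma}x,\frac\tau{x(1+\sigma-x)}\Big\}\ge\sigma^2\max\Big\{\frac2x,\frac1{x(2-x)}\Big\}\ge\tfrac43\sigma^2 .$$
Now let $\sigma\to1$.

(ii) For $\tau\ge\sigma$, the function $h$ is nonincreasing in $\tau$, so only $\tau\in[\sigma^2,\sigma]$ matter. For $\tau\le\tau'$ in this interval, $h(\tau,s)\le\frac{1-\tau}{1-\tau'}h(\tau',s)$. Take the ellipsoids $(1+\eta)\mathcal C(I,\tau_l)$ with $1-\tau_l=(1-\sigma)(1+\eta)^{2l}$, for all integers $l\ge0$ with $\tau_l\ge\sigma^2$. These satisfy $(1+\eta)^{2l}\le2$, so $l\le1/(2\eta)$. ∎

By (i), the dilated scenario tube has at most $(2(1+\delta)/\sqrt3)^n$ times the volume of any full-dimensional centered ellipsoid that is invariant for $\mathcal W$.

The final result needs no optimality. It therefore covers joint design of gain and tube, as well as local solvers.

**Theorem IV.4.** *Let $\delta\in(0,1]$ and $\epsilon,\beta\in(0,1)$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\beta$, simultaneously for all matrices $A$.*

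*(i) If $N\ge\frac C\epsilon\big(\frac r{\delta^2}\ln\frac2\epsilon+\ln\frac1\beta\big)$, every design that certifies all samples has risk at most $\epsilon$ after dilation.*

*(ii) If $N\ge\frac C\epsilon\big(\frac r{\delta^3}\ln\frac2{\delta\epsilon}+\ln\frac1\beta\big)$, then for every $Q\succ0$ such that $\mathcal E(Q)$ is invariant for all samples, $(1+\delta)\mathcal E(Q)$ is invariant for a set of disturbances of probability at least $1-\epsilon$.*

*Proof.* We show that if
$$N\ge\frac C\epsilon\Big(\frac{Lr}{\delta^2}\ln\frac{2L}\epsilon+\ln\frac1\beta\Big),\tag{9}$$
then, with probability at least $1-\beta$, every union $\mathcal U$ of $L$ centered ellipsoids that contains the samples has $\mu((1+\delta)\mathcal U)\ge1-\epsilon$. Part (i) is the case $L=1$. Part (ii) follows by applying this with margin $\eta=\delta/3$ to the union in Proposition IV.3(ii), since $(1+\eta)^2\le1+\delta$. If $\mathcal T=\{0\}$, it is itself a centered ellipsoid.

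*Compression.* Let $E$ be a centered ellipsoid. Let $X_+\subset E$ and $X_-$ be finite subsets of $\mathcal W$, with $X_-$ disjoint from $(1+\delta)E$. We construct a set that contains $X_+$, misses $X_-$, and is determined by three multisets of at most $b=\lceil48r/\delta^2\rceil$ of these points.

Work in $\operatorname{span}X_+$, of dimension $p$. For $p=0$, take $\{0\}$. Otherwise the section of $E$ is $\{w:w^\top Hw\le1\}$ with $H\succ0$. Choose $2p$ points $v$ of $X_+$, with repetitions allowed, that maximize $\det\Sigma$, where $\Sigma=\sum vv^\top$.

Add any $w\in X_+$ and put $\Sigma'=\Sigma+ww^\top$. The $2p+1$ numbers $v^\top\Sigma'^{-1}v$ sum to $p$, and removing $v$ multiplies the determinant by $1-v^\top\Sigma'^{-1}v$. By maximality, $w$ has the smallest of these numbers. So $w^\top\Sigma'^{-1}w<1/2$, which means $w^\top\Sigma^{-1}w<1$. In coordinates with $\Sigma=I$, we therefore have $|w|\le1$ on $X_+$ and $\operatorname{tr}H\le2p$.

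Put $a=1+\delta/2$ and $\alpha=\delta/8$. For $Y\succ0$ define
$$\mathcal Z_Y=\{w\in\operatorname{span}X_+:\ |w|\le1,\ |Y^{-1}w|\le a\},\qquad\Phi(Y)=\operatorname{tr}(HY)+\operatorname{tr}Y^{-1}>0 .$$
Start at $Y=I$, where $\Phi\le3p$, and repeat the following updates as long as one applies. Write $y=|Y^{-1}w|$, so that $w^\top Y^{-1}w\le y$ for $|w|\le1$. The changes of $\Phi$ are computed by the Sherman–Morrison formula.

- If $w\in X_+\setminus\mathcal Z_Y$, add $\alpha ww^\top$ to $Y$. Here $y>a$ and $1+\alpha a\le a$, so $\Phi$ changes by at most
$$\alpha\Big(1-\frac{y^2}{1+\alpha y}\Big)\le\alpha(1-a)=-\frac{\delta^2}{16}.$$
- If $w\in X_-\cap\mathcal Z_Y$, subtract $\alpha ww^\top$. Since $\alpha a<1$, the matrix stays positive definite. As $a/(1-\alpha a)\le1+\delta$, the potential changes by at most
$$\alpha\Big(\frac{a^2}{1-\alpha a}-(1+\delta)^2\Big)\le-\frac{\delta^2}{16}.$$

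The process stops after at most $b$ updates. The final set $\mathcal Z_Y$ is determined by the initial, the added and the subtracted points.

*Symmetrization.* Suppose that some $\mathcal U$ contains the samples and has $\mu((1+\delta)\mathcal U)<1-\epsilon$. Draw $N$ further samples. Since $N\epsilon\ge8$, with probability at least $1/2$ at least $\epsilon N/2$ of them lie outside $(1+\delta)\mathcal U$.

Apply the compression to each of the $L$ ellipsoids, with the original samples in it as $X_+$ and these outside points as $X_-$. The resulting union contains all original samples and misses at least $\epsilon N/2$ new ones. It belongs to a family of at most $\binom{2N+b}b^{3L}$ sets that depends only on the pooled sample.

For a fixed member that misses at least $\epsilon N/2$ pooled points, a random ordering puts all missed points into the second half with probability at most $2^{-\epsilon N/2}$. The failure probability is thus at most
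$$2\big(e(1+2N/b)\big)^{3Lb}\,2^{-\epsilon N/2},$$
which is at most $\beta$ under (9) for large enough $C$. ∎

## V. Application to safety certification and numerical examples

By [1, Thm. III.7], MPSC remains feasible and satisfies all constraints for arbitrary learning inputs, provided that it starts feasible, its tube is invariant for the disturbances, and its nominal terminal set is control invariant within the tightened constraints. We apply this result with disturbance set $(1+\delta)\mathcal C_{[N]}$.

**Corollary V.1.** *Run MPSC with the dilated scenario tube and such a terminal set. Suppose that each online disturbance has law $\mu$ and is independent of the design data. Then the probability that the filter starts feasible and loses feasibility or violates a constraint within $T$ steps is at most $Td/(N+1)$. The probability is taken over both the data and the disturbances.*

*Proof.* Such a failure requires one of the first $T$ disturbances to be uncertified. Each is uncertified with probability $\mathbb EV_N\le d/(N+1)$. ∎

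The margin lowers $d$ as soon as $r>1+2/\delta$. For $n=r=200$ and $N=10^5$, Theorem III.3 gives the following values.

| Dilation $1+\delta$ | $d$ | Bound on the expected risk |
|---|---|---|
| 1 | 20100 | 0.201 |
| 1.1 | 2200 | 0.022 |
| 1.25 | 1000 | 0.010 |
| 2 | 400 | 0.004 |

At confidence $0.999$, the tail bound multiplies these risks by about $10.3$, so the gain over a binomial bound with quadratic count is smaller at high confidence. The constants in Section IV have not been optimized.

In the mass-spring-damper example of [1], all residuals have the form $(0,\,-0.07x_1+0.02x_2)^\top$. Hence $r=d=1$, and $600$ independent samples give expected risk at most $1/601$ without any dilation. This risk refers to the sampling distribution. Corollary V.1 does not apply there, because the residuals depend on the state.

## VI. Conclusion

For a fixed stabilizing gain and i.i.d. bounded disturbances, a relative margin $\delta$ reduces the effective dimension of the scenario-based tube design from order $n^2$ to order $\min\{n^2,n/\delta\}$. For single-multiplier tubes and $\epsilon,\delta,\beta\le1/4$, no method improves this order for any stable system. Two questions remain open: whether the scenario design attains the additive dependence on $\ln(1/\beta)$ without validation, and which powers of $\delta$ are optimal when the gain is learned or invariance is imposed exactly.
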